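# The Number of Support Vectors in Gaussian Kernel Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel prediction market turns each of $N$ training examples into a participant that bets on its own label near its own location, and fits the budgets by maximum likelihood. Barbu and Lay, who introduced it, asked how it could be made to use few support vectors. This paper shows that, for the Gaussian kernel of width $\sigma$ on the unit cube of any fixed dimension $d$, no penalty or pruning is needed. With high probability, every steady state of the budget update, including every local maximum of the likelihood, has $O(\sigma^{-d}\ln^d N)$ support vectors. We prove this for i.i.d. samples whose feature density is bounded below, with arbitrary class probabilities if $\sigma\ge(\ln N)^{-1/2}$, and with class probabilities bounded away from zero if $\sigma\ge N^{-1/(6d^2)}$. We also prove it for every width and every set of distinct points when the example weights receive a random perturbation of inverse polynomial size. With a slowly shrinking width, the trained market estimates the class probabilities consistently from polylogarithmically many support vectors. For Hölder class probabilities, under the same lower bounds, the global maximizer of the perturbed likelihood at a suitable width attains the minimax rate with the fewest support vectors possible, both up to logarithms.

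## 1. Introduction

A prediction market sells contracts that pay one unit if a given outcome occurs, and the going price serves as a forecast. Traders who forecast well gain money, and with it influence over later prices. Barbu and Lay (2012) simulated this mechanism to learn class probabilities from examples. They showed that, when the bets do not depend on the price, the flow of money climbs the likelihood.

One of their constructions is a kernel classifier with one participant per training example. The participants that keep a positive budget are its support vectors. Since training only maximizes the likelihood, they left open what could be done to make the support vectors few.

The theory of other kernel methods suggests a discouraging answer. On noisy data, a support vector machine with a universal kernel keeps a constant fraction of its training set (Steinwart, 2003). For convex losses with a Hilbert norm penalty, sparsity is lost wherever the class probabilities can be estimated (Bartlett and Tewari, 2007).

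We show in Section 3 that the market behaves differently. Under the conditions of Theorems 4 and 5, all but $O(\sigma^{-d}\ln^dN)$ budgets are exactly zero at every steady state. For a fixed kernel this number is polylogarithmic in $N$. The likelihood is not concave, so it matters that the bound covers all steady states at once: it applies wherever training ends.

In Section 4 we show that the surviving participants still estimate the class probabilities. The trained market is consistent, and the global maximizer is minimax optimal up to logarithms over Hölder classes. A lower bound shows that the factor $\sigma^{-d}$ cannot be improved beyond logarithms.

The sparsity proof compares two quantities. All prices the market can produce are described, to high relative accuracy, by about $\sigma^{-d}\ln^dN$ numbers. Meanwhile each support vector imposes an exact equation on the training set. The randomness of the data prevents a short description from satisfying too many such equations.

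## 2. The Kernel Market

### 2.1 Setup of the Market

The feature space is $\Omega=[0,1]^d$ and the classes are $1,\dots,K$, with $K\ge2$. The training examples $(x_i,y_i)$, $i=1,\dots,N$, have distinct feature vectors. For $0<\sigma\le1$ write
$$g_z(x)=\exp(-\|x-z\|^2/\sigma^2).$$
A *mixture* is a finite positive combination of functions $g_z$ with centers $z\in\Omega$.

Participant $m$ has a budget $\beta_m\ge0$. On instance $x$ it bets the fraction $g_{x_m}(x)$ of this budget on class $y_m$. The amounts bet and the resulting prices are
$$f_k(x)=\sum_{m:\,y_m=k}\beta_mg_{x_m}(x),\qquad f=\sum_{k=1}^Kf_k,\qquad c_k=\frac{f_k}{f}.$$
A budget vector is *admissible* if it sums to one and gives every class a positive total. Its *support vectors* are the examples with $\beta_m>0$.

Throughout, $C$ denotes a constant that may change from line to line. It may depend on $d$, $K$ and the constants in the stated assumptions, but not on $N$ or $\sigma$.

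### 2.2 Training the Market

Given example weights $w_i\in[1,2]$, the log-likelihood is
$$L(\beta)=\frac1N\sum_{i=1}^Nw_i\ln c_{y_i}(x_i).$$
We consider two choices of weights.

- The *plain market* has $w_i=1$.
- The *perturbed market* draws the $w_i$ once, independently and uniformly from $[1,1+N^{-B}]$. Here $B\ge1$ is any fixed number.

The partial derivatives of $L$ are
$$G_m(\beta)=\frac1N\sum_{i=1}^Nw_i\,a_{y_m}(x_i,y_i)\,g_{x_m}(x_i),\qquad
a_k(x,y)=\begin{cases}\dfrac{\sum_{l\ne k}f_l(x)}{f_k(x)f(x)}&y=k,\\[2mm] -\dfrac1{f(x)}&y\ne k.\end{cases}\tag{1}$$
Training starts from the equal budgets $\beta^0$ and repeats the batch update of Barbu and Lay,
$$\beta_m\leftarrow\beta_m\bigl(1+\eta\,G_m(\beta)\bigr).\tag{2}$$
A *steady state* is an admissible fixed point of (2). Equivalently, $G_m(\beta)=0$ for every support vector $m$.

**Theorem 1 (Convergence).** *Suppose every class occurs in the training set. Then $L$ attains its maximum, and every admissible local maximizer is a steady state. There is an $\eta_0>0$, depending on the data, the weights and $\sigma$, such that for $0<\eta\le\eta_0$ the iterates of (2) never decrease $L$ and converge to a steady state.*

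All proofs are in the Appendix.

## 3. The Number of Support Vectors

### 3.1 Compressing a Market

Budgets may differ by factors such as $e^{1/\sigma^2}$, so a rich participant can set the price far from its own location. Even so, a market has only about $\sigma^{-d}$ effective parameters.

**Theorem 2 (Compression).** *Let $0<\varepsilon\le1/2$. For every mixture $f$ there is a mixture $\tilde f$, using at most $C\sigma^{-d}\ln^d(1/(\sigma\varepsilon))$ of the same centers, such that $|\ln\tilde f-\ln f|\le\varepsilon$ on $\Omega$.*

Thus every steady state has a sparse approximation. This alone says nothing about its own support.

**Remark 3.** Let $d\ge2$ and let $N$ be even. Place the examples at the vertices of a regular $N$-gon, with two alternating labels. By symmetry all $G_m(\beta^0)$ of the plain market are equal. They vanish because $\sum_m\beta_mG_m=0$. So $\beta^0$ is a steady state with $N$ support vectors, for every $\sigma$.

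Some randomness is therefore necessary. It can come from the weights or from the sample.

### 3.2 Arbitrary Training Sets

**Theorem 4 (Perturbed Market).** *Fix any training set with distinct feature vectors and any $\sigma\in(0,1]$. With probability at least $1-1/N$ over the weights, every steady state of the perturbed market has at most $C\sigma^{-d}\ln^dN$ support vectors.*

### 3.3 Random Training Sets

Write $p_k(x)=P(Y=k\mid X=x)$, and fix $\kappa\in(0,1]$.

**Assumption 1.** The examples are i.i.d., every class has positive probability, and $X$ has a density that is at least $\kappa$ on $\Omega$.

**Assumption 2.** $p_k(x)\ge\kappa$ for all $k$ and $x$.

**Theorem 5 (Plain Market).** *Let Assumption 1 hold, and suppose that either*

*(a) $\sigma\ge(\ln N)^{-1/2}$, or*

*(b) $\sigma\ge N^{-1/(6d^2)}$ and Assumption 2 holds.*

*Then with probability at least $1-1/N$, every steady state of the plain market has at most $C\sigma^{-d}\ln^dN$ support vectors.*

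Case (a) includes every fixed width once $N$ is large. It allows any measurable class probabilities, from deterministic labels to pure noise.

## 4. Sparsity and Probability Estimation

We measure the quality of the price by
$$\mathcal R(c)=E\|c(X)-p(X)\|^2,$$
where $X$ is a fresh instance. The results of this section hold for both the plain and the perturbed market.

At equal budgets the price is the Nadaraya–Watson estimate, which uses all $N$ examples. Training preserves its consistency.

**Theorem 6 (Consistency).** *Let the examples be i.i.d., with an atomless feature distribution and every class of positive probability. If $\sigma\to0$ and $N\sigma^d/\ln^{d+1}N\to\infty$, then*
$$\sup\{\mathcal R(c):L(\beta)\ge L(\beta^0)\}\to0\quad\text{in probability}.$$

For example, take $\sigma=(\ln N)^{-1/2}$ and train to convergence with a step size allowed by Theorem 1. Under Assumption 1, the plain market then has $O((\ln N)^{3d/2})$ support vectors with probability tending to one, and it is consistent for every measurable $p$. The perturbed market has both properties for every atomless feature distribution on $\Omega$.

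**Assumption 3.** The partial derivatives of each $p_k$ of order less than $\alpha$ are bounded by $M$. Moreover, $p_k(x)$ differs from its Taylor polynomial of degree $\lceil\alpha\rceil-1$ at any $z\in\Omega$ by at most $M\|x-z\|^\alpha$.

**Theorem 7 (Rate).** *Let Assumptions 1–3 hold with any $\alpha>0$, and let $\sigma=N^{-1/(2\alpha+d)}$. For large $N$, with probability at least $1-3/N$, every global maximizer of $L$ satisfies*
$$\mathcal R(c)\le C\,N^{-2\alpha/(2\alpha+d)}\ln^{d+1}N.\tag{3}$$

Up to the logarithm, this is the minimax rate (Stone, 1982). The maximizer has $O(N^{d/(2\alpha+d)}\ln^dN)$ support vectors with high probability. That count holds for every $\alpha$ in the perturbed market, and for $2\alpha+d\ge6d^2$ in the plain market. No other way of choosing the participants does substantially better.

**Theorem 8 (Lower Bound).** *Let $K=2$, $\kappa\le1/4$, $M\ge1$ and $\sigma=N^{-1/(2\alpha+d)}$, and let $X$ be uniform. For large $N$ there is a $p$ satisfying Assumptions 2 and 3 such that every kernel market of width $\sigma$ obeying (3), with centers anywhere in $\Omega$, has at least*
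$$\frac{\sigma^{-d}}{C(\ln N)^{1+d(d+1)/(2\alpha)}}$$
*support vectors.*

## 5. Related Work

**Related work in Machine Learning.** The kernel market, the update (2) and its interpretation as gradient ascent are due to Barbu and Lay (2012). Other links between markets and learning appear in Chen and Vaughan (2010) and Storkey (2011). We know of no earlier sublinear bound on the support of the kernel market.

Kernel methods can be made sparse by design, through a prior (Tipping, 2001), greedy selection (Zhu and Hastie, 2005) or subsampling. Subsampling can retain optimal regression rates with few centers (Rudi et al., 2015). Our results concern an objective that contains no such device. They do not conflict with Steinwart (2003) or Bartlett and Tewari (2007), whose lower bounds apply to methods with a Hilbert norm penalty.

**Related work in Statistics.** The maximum likelihood mixture density can be chosen to have at most $N$ components (Lindsay, 1983). The closest result to ours is that of Polyanskiy and Wu (2020): a univariate Gaussian mixture fitted to subgaussian data has $O(\ln N)$ components. They count the zeros of a function of one complex variable, and they point out the obstacle in higher dimensions, where zeros are not isolated. We treat a different estimator, with a nonconcave conditional likelihood and centers at the data. Our argument works in every fixed dimension and covers all steady states.

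Random likelihood weights go back at least to Newton and Raftery (1994). We also recall, but could not verify, a recent preprint that uses them to obtain sparse multivariate mixture densities, so we claim no priority for that device. Theorem 5 does not use it.

Moment matching for Gaussian mixtures follows Ghosal and van der Vaart (2001). The likelihood inequality behind Theorems 6 and 7 is standard (Wong and Shen, 1995). Kruijer et al. (2010) showed that positive Gaussian mixtures can exploit smoothness of any order.

**Related work in Geometry and Probability.** The proof of Theorem 2 uses the change of variables of Klartag (2006) and the self-concordance of logarithmic Laplace transforms (Bubeck and Eldan, 2015). Its covering is analogous to those used for approximating convex bodies (Arya et al., 2017). Pairing a net with a small-ball estimate is a standard strategy for random matrices (Rudelson and Vershynin, 2008). Our small-ball estimate uses the Fourier method, as in Halász (1977).

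## 6. Conclusion and Future Work

In fixed dimension, and under the conditions of Theorems 4 and 5, the Gaussian kernel market selects its own support vectors. Their number is governed by the kernel width and depends only polylogarithmically on the sample size. For suitable widths, the survivors also give consistent probability estimates.

Several questions remain. We have not proved the bound for the plain market at widths below $N^{-1/(6d^2)}$. The rate (3) is proved for a global maximizer, which the update (2) need not find. The losing budgets vanish only in the limit, and we give no bound on how quickly. Finally, we have not tracked the dependence of the constants on $d$.

## Appendix: Proofs

**Proof of Theorem 1.** Scaling $\beta$ does not change $L$. Hence $\sum_m\beta_mG_m=0$, and (2) conserves the total budget. For the same reason, a local maximizer on the simplex is one on the orthant, so it is a steady state.

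At equal budgets $c_{y_i}(x_i)\ge1/N$, so $L(\beta^0)\ge-2\ln N$. All terms of $L$ are nonpositive, so $L(\beta)\ge L(\beta^0)$ forces $c_{y_i}(x_i)\ge N^{-2N}$ for every $i$. Since $f\ge e^{-d/\sigma^2}$ on $\Omega$, each class then has total budget at least
$$b_0=N^{-2N}e^{-d/\sigma^2}.\tag{4}$$
The admissible vectors with $L(\beta)\ge L(\beta^0)$ therefore form a compact set, and the maximum is attained.

Put $\gamma_m=\sqrt{\beta_m}$ and $\Phi(\gamma)=L(\beta)$. Near this compact set, $\Phi$ is real analytic, and its Hessian and the $G_m$ are bounded. For small $\eta$ we have $|\eta G_m|\le1/2$, and (2) moves $\gamma$ by
$$\Delta_m=\frac{\eta\,\partial_m\Phi}{2(1+\sqrt{1+\eta G_m})}.$$
The multiplier of $\partial_m\Phi$ lies in $[\eta/5,\eta/3]$. For small $\eta$, Taylor's formula gives
$$\Phi(\gamma+\Delta)-\Phi(\gamma)\ge\tfrac12\|\nabla\Phi\|\,\|\Delta\|,$$
and $\Phi$ stays constant only if $\Delta=0$. A sequence with these two properties, in a compact subset of the domain of an analytic function, converges (Absil et al., 2005). By continuity its limit is a fixed point. ∎

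**Proof of Theorem 2.** Rescale $\Omega$ to $D=[0,R]^d$, where $R=\sqrt2/\sigma$. Dropping a factor common to all mixtures, we may write $f(x)=\int e^{\langle x,z\rangle}d\mu(z)$ with $\mu$ finitely supported in $D$. For $z\in\mathbb R^d$ define
$$v(z)=\ln\int_D\frac{e^{\langle x,z\rangle}}{f(x)}\,dx,\qquad \pi_z(x)=\frac{e^{\langle x,z\rangle-v(z)}}{f(x)}.$$
Then $\int e^v\,d\mu=R^d$. Because $\ln f$ is convex, $\pi_z$ is a log-concave probability density on $D$. Its mean is $\nabla v(z)$, and its second and third central moments are $\nabla^2v(z)$ and $\nabla^3v(z)$. Set
$$\Sigma_z=I+\nabla^2v(z),\qquad |s|_z=(s^T\Sigma_zs)^{1/2}.$$

*Step 1: local estimates.* A centered log-concave random variable satisfies $\|\xi\|_l\le Cl\|\xi\|_2$ for all $l\ge1$ (Borell, 1974). In particular,
$$|\nabla^3v(z)[s,h,h]|\le C|s|_z|h|_z^2.$$
Taking $h=s$ shows that $1/|s|_{z+\tau s}$ has a bounded derivative in $\tau$. Thus, if $|s|_z$ is small, $|s|_{z+\tau s}\le2|s|_z$ for $0\le\tau\le1$. The derivative of $\ln|h|^2_{z+\tau s}$ is then at most $C|s|_z$ in absolute value. Together with the moment bound, this gives a constant $r\in(0,1]$ such that $|s|_z\le r$ implies
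$$\tfrac12|h|_z\le|h|_{z+s}\le2|h|_z\ \text{ for all }h,\qquad \int_D e^{2|\langle s,x-\nabla v(z)\rangle|}\pi_z(x)\,dx\le2.\tag{5}$$

*Step 2: a covering.* Consider points $z_j\in D$ whose ellipsoids $\mathcal E_j=\{z_j+s:|s|_{z_j}\le r/5\}$ are disjoint. By (5) and $\det\Sigma_z\ge1$,
$$\int_{\mathcal E_j}\det\Sigma_z\,dz\ge\int_{\mathcal E_j}\sqrt{\det\Sigma_z}\,dz\ge1/C.$$
All these ellipsoids lie in $[-1,R+1]^d$. The map $z\mapsto z+\nabla v(z)$ is injective, has Jacobian $\det\Sigma_z$, and sends that cube into $[-1,2R+1]^d$. Hence there are at most $CR^d$ points $z_j$.

Take a maximal such family. The ellipsoid of any $z\in D$ meets some $\mathcal E_j$. Two applications of (5) then give $|z-z_j|_{z_j}\le r/5+4r/5=r$.

*Step 3: moment matching.* Assign each atom $z$ of $\mu$ to one such $j$. Let $\nu_j$ place mass $\mu(\{z\})e^{v(z_j)+\langle s,\nabla v(z_j)\rangle}$ at $s=z-z_j$. By convexity of $v$, the total mass of all the $\nu_j$ is at most $\int e^vd\mu=R^d$. Also
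$$f(x)=f(x)\sum_j\pi_{z_j}(x)\int e^{\langle s,x-\nabla v(z_j)\rangle}d\nu_j(s).$$
By Carathéodory's theorem, we can replace $\nu_j$ by a positive measure on at most $\binom{q+d}{d}$ of its atoms with the same moments up to degree $q$. The right side then becomes a mixture $\tilde f$.

In the exponential series, the terms of degree at most $q$ are unchanged. By (5), the remaining terms have $L^1(\pi_{z_j})$ norm at most $2^{-q}$. Therefore
$$\int_D|\tilde f/f-1|\,dx\le2^{1-q}R^d.$$
The partial derivatives of $\ln(\tilde f/f)$ are bounded by $R$. If its absolute value exceeded $\varepsilon$ somewhere, then $|\tilde f/f-1|\ge\varepsilon/4$ on a subcube of $D$ of side $\varepsilon/(2dR)$. This is impossible for $q=\lceil C\ln(R/\varepsilon)\rceil$. The mixture $\tilde f$ has at most $CR^dq^d$ centers. ∎

Let $\mathcal F$ be the set of $K$-tuples of mixtures $(f_1,\dots,f_K)$ in which the coefficients of each mixture have sum in $[b_0,1]$. This set does not depend on the data.

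**Lemma 9.** *For $0<\varepsilon\le1/10$ there is a set $\mathcal N\subset\mathcal F$ with*
$$\ln|\mathcal N|\le H:=C\sigma^{-d}\ln^{d+1}\bigl(N/(\sigma\varepsilon)\bigr)$$
*such that every member of $\mathcal F$ has an $\tilde f\in\mathcal N$ with $|\ln\tilde f_k-\ln f_k|\le\varepsilon$ on $\Omega$ for all $k$.*

**Proof.** Apply four operations to each $f_k$. Each changes its logarithm by at most $\varepsilon/8$.

1. Compress it to $J\le C\sigma^{-d}\ln^d(1/(\sigma\varepsilon))$ terms by Theorem 2. The new coefficients are at most 2, since the new mixture is at most 2.
2. Raise every coefficient to at least $\varepsilon b_0e^{-d/\sigma^2}/(16J)$.
3. Round the logarithms of the coefficients to multiples of $\varepsilon/8$.
4. Round the centers to a grid of mesh $\varepsilon\sigma^2/(16d)$.

There remain at most $(N/(\sigma\varepsilon))^C$ choices per term. For each tuple that arises, put into $\mathcal N$ one member of $\mathcal F$ that produces it. ∎

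Call $\tilde f\in\mathcal N$ *balanced* if $\tilde f_k\ge e^{-2d/\sigma^2}/(4N)$ on $\Omega$ for all $k$. Let $\tilde a_k$ be the function in (1) formed from $\tilde f$.

**Lemma 10.** *Fix a constant $A\ge1$. Put $\varepsilon=N^{-A-4}/16$ and $t=\lceil H/\ln N\rceil+3$. Suppose that for every class $k$, every balanced $\tilde f\in\mathcal N$ and every set $S$ of $t+1$ indices, the event*
$$\Bigl|\sum_iw_i\tilde a_k(x_i,y_i)P(x_i)\Bigr|\le4\varepsilon\sum_iw_i\bigl|\tilde a_k(x_i,y_i)P(x_i)\bigr|\quad\text{for all }P\in\operatorname{span}\{g_{x_m}:m\in S\}\tag{6}$$
*has probability at most $4N^{-3t}$. Then with probability at least $1-1/N$, every steady state has at most $C\sigma^{-d}\ln^dN$ support vectors.*

**Proof.** We may assume $\sigma\ge N^{-1/d}$ and $K\le N$, since otherwise the claim is trivial. Then $t\le C\sigma^{-d}\ln^dN$.

At a steady state, summing $\beta_mG_m=0$ over class $k$ gives
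$$\sum_iw_ic_k(x_i)=\sum_{i:\,y_i=k}w_i\ge1.$$
So some $c_k(x_i)$ is at least $1/(2N)$, and class $k$ has total budget at least $e^{-d/\sigma^2}/(2N)$. The steady state thus belongs to $\mathcal F$, and its approximation $\tilde f\in\mathcal N$ is balanced.

Suppose class $k$ has a set $S$ of $t+1$ support vectors. Then $\sum_iw_ia_k(x_i,y_i)P(x_i)=0$ for every $P$ in their span. Formula (1) gives $a_k/\tilde a_k\in[e^{-3\varepsilon},e^{3\varepsilon}]$, which implies (6).

By a union bound, this happens with probability at most
$$K\,N^{t+1}e^H\cdot4N^{-3t}\le4KN^{-t-2}\le1/N.$$
Otherwise every steady state has at most $Kt$ support vectors. ∎

The error in (6) is relative and holds throughout the span. This is why the poor conditioning of the kernel matrix plays no role below.

**Proof of Theorem 4.** Apply Lemma 10 with $A=B$. The Gaussian kernel matrix of distinct points is nonsingular, and $\tilde a_k$ never vanishes. Hence the vectors $(\tilde a_k(x_i,y_i)P(x_i))_{i\le N}$ in (6) form a subspace of dimension $n=t+1$, which does not depend on the weights.

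Let the columns of $U$ be an orthonormal basis of this subspace. Under (6), every coordinate of $U^Tw$ is at most $8\varepsilon\sqrt N$ in absolute value. By the Cauchy–Binet formula, $U$ has an $n\times n$ minor of absolute value at least $N^{-n/2}$. Condition on the weights outside its rows. Then $U^Tw$ has density at most $N^{(B+1/2)n}$. So (6) has probability at most $(16\varepsilon N^{B+1})^n=N^{-3n}$. ∎

**Proof of Theorem 5.** We verify the hypothesis of Lemma 10, with $A$ chosen in Step 1. We may assume that $N$ is large, so that $\sigma\ge N^{-1/(6d^2)}$ in both cases.

Fix $k$, a balanced $\tilde f$ and $S$, and condition on the examples in $S$. Gaussians with distinct centers are linearly independent on $\Omega$. Hence
$$V=\{P\in\operatorname{span}\{g_{x_m}:m\in S\}:P(0)=0\}$$
has dimension $t$. For $P\in V$ put
$$\psi_y(x)=\tilde a_k(x,y)P(x),\qquad \|P\|_*=\max_y\sup_\Omega|\psi_y|.$$

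Every mixture $F$ satisfies, on $\Omega$ and for every multi-index $j$,
$$|\partial^jF|\le C_j\sigma^{-2|j|}|F|.\tag{7}$$
This property passes to products and reciprocals, so $\tilde a_k(\cdot,y)$ has it too.

Divide $\Omega$ into cubes $Q$ of side $\ell=1/\lceil N^{3/(4d)}\rceil$. Call $(Q,y)$ *frequent* if the joint density of $(x,y)$ is at least $\kappa^2/K$ on a subset of $Q$ of volume at least $\ell^d/K$. By Assumption 1, every cube has a frequent label. In case (b), every pair is frequent.

*Step 1: a large function has a large gradient.* We claim that, for a suitable constant $A$, the condition $\|P\|_*>N^A$ implies $\sup_Q\|\nabla\psi_y\|>N$ for some frequent pair. Suppose that all these gradients are at most $N$.

In case (b), $\psi_y(0)=0$ gives $\|P\|_*\le\sqrt d\,N$.

In case (a), $\sigma^{-2}\le\ln N$, so balance gives $N^{-C}\le|\tilde a_k|\le N^C$. Using a frequent label at each point, together with (7), we obtain
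$$\|\nabla P\|\le N^C+C(\ln N)|P|\quad\text{on }\Omega.$$
Grönwall's inequality along segments from $0$ gives $\|P\|_*\le N^C$. These constants do not depend on $\varepsilon$, which proves the claim.

*Step 2: higher derivatives.* We use the following inequality of Erdélyi (2007). If $u(s)=\sum_{j=0}^tb_je^{\lambda_js}$ has real coefficients and exponents, then
$$\sup_{[0,1]}|u'|\le C\Bigl(t^2+\sum_j|\lambda_j|\Bigr)\sup_{[0,1]}|u|.$$

Write $P=g_0u$, where $u$ is a combination of the functions $e^{2\langle x_m,x\rangle/\sigma^2}$, $m\in S$. The derivatives of $u$ have the same form. On any cube of side $\sigma^2$ in $\Omega$, repeated use of the inequality along coordinate lines gives
$$\sup|\partial^ju|\le(Ct^2\sigma^{-2})^{|j|}\sup|u|.$$
The factor $\tilde a_k(\cdot,y)g_0$ satisfies (7), so it varies by a bounded ratio on that cube. By the product rule,
$$\sup_\Omega|\partial^j\psi_y|\le C_j(t^2\sigma^{-2})^{|j|}\|P\|_*.\tag{8}$$
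Our bounds on $t$ and $\sigma$ give $t^2\sigma^{-2}\le CN^{2/(3d)}\ln^{2d}N$. Hence $\ell t^2\sigma^{-2}\le N^{-1/(13d)}$ for large $N$.

*Step 3: the characteristic function.* Let $T=2N^{A+3}$ and $\varphi(P)=Ee^{\mathrm i\psi_Y(X)}$. We claim that
$$N^A<\|P\|_*\le2T\quad\Longrightarrow\quad|\varphi(P)|\le1-N^{-3/4}/C.\tag{9}$$

Take the frequent pair from Step 1, and rescale $Q$ to the unit cube. Let $q=\lceil13d(A+5)\rceil$, a constant. By (8), the rescaled $\psi_y$ and its gradient are within $C/N$ of its Taylor polynomial $\psi$ of degree $q$ and the gradient of $\psi$. The rescaled gradient somewhere exceeds $N\ell\ge N^{1/4}/2$. Thus some nonconstant monomial of $\psi$ has a coefficient of size at least $N^{1/4}/C$.

For a real polynomial $\psi$ of degree at most $q$ with such a coefficient of size $\lambda$, the van der Corput estimate states that
$$\Bigl|\int_{[0,1]^d}e^{\mathrm i\psi}\Bigr|\le C_{q,d}\,\lambda^{-1/q}$$
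(Stein and Wainger, 2001). Apply it to $n\psi$ for integers $n\ne0$. For $x$ uniform in $Q$, the $n$th Fourier coefficient of the law of $\psi_y(x)$ modulo $2\pi$ is then at most $CN^{-1/(4q)}+C|n|/N$.

These bounds are uniform in all our choices. By Weyl's criterion, for large $N$ every arc of length $\pi/(2K)$ has probability at most $1/(2K)$ under this law.

Let $\theta$ be the argument of $\varphi(P)$. There is consequently a set of volume at least $\ell^d/(2K)$ on which the joint density of $(x,y)$ is at least $\kappa^2/K$ and $\psi_y$ is at least $\pi/(4K)$ from $\theta$ modulo $2\pi$. Therefore
$$1-|\varphi(P)|=E\bigl[1-\cos(\psi_Y(X)-\theta)\bigr]\ge\ell^d/C,$$
which proves (9).

*Step 4: the small-ball estimate.* Define the random linear functional $Z(P)=\sum_i\tilde a_k(x_i,y_i)P(x_i)$ on $V$. Independently of the remaining examples, draw $P_1,P_2$ independently and uniformly from $\{\|P\|_*\le T\}$, and put $P=P_1-P_2$.

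For every $Z$,
$$E_P\cos Z(P)=|E_{P_1}e^{\mathrm iZ(P_1)}|^2\ge0.$$
On the event (6) we have $|Z(P)|\le4\varepsilon N\cdot2T=1$, so this expectation exceeds $1/2$. The examples outside $S$ are i.i.d., and thus
$$\Pr[(6)]\le2E_P|\varphi(P)|^{N-t-1}.$$
Comparing volumes gives $\Pr[\|P\|_*\le N^A]\le(N^A/T)^t\le N^{-3t}$. Outside that event, (9) bounds the integrand by $\exp(-N^{1/4}/C)$. This is at most $N^{-3t}$, since $t\le CN^{1/6}\ln^dN$. Hence $\Pr[(6)]\le4N^{-3t}$, and Lemma 10 applies. ∎

**Proof of Theorem 6.** Put $\delta_N=\sigma^{-d}\ln^{d+1}N/N$, and define
$$D_N(c)=\frac1N\sum_i\ln\frac{p_{y_i}(x_i)}{c_{y_i}(x_i)},\qquad h^2(c)=1-E\sum_k\sqrt{p_k(X)c_k(X)}.$$
For a fixed price function, $Ee^{-ND_N(c)/2}\le e^{-Nh^2(c)}$. Apply Markov's inequality and a union bound over the net of Lemma 9, with $\varepsilon=1/N$. With probability at least $1-1/N$, every net element satisfies
$$h^2\le D_N/2+(H+\ln N)/N.$$
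Passing to the net changes $D_N$ and $h^2$ by at most $2/N$. Also $\mathcal R\le8h^2$. On this event,
$$\mathcal R(c)\le4D_N(c)+C\delta_N\quad\text{throughout }\mathcal F.\tag{10}$$

The weights lie in $[1,1+1/N]$ and the losses $-\ln c_{y_i}(x_i)$ are nonnegative. Hence
$$L(\beta)\ge L(\beta')\quad\Longrightarrow\quad D_N(c)\le D_N(c')+\frac1N\max_i|\ln c'_{y_i}(x_i)|.\tag{11}$$
Let $c^0$ be the price at equal budgets. By (4), (10) and (11), it suffices to bound $D_N(c^0)$ above by a quantity that tends to zero in probability.

Since $\ln(1+s)\le\sqrt s$ for $s\ge0$, the Cauchy–Schwarz inequality gives
$$D_N(c^0)\le\Bigl(\frac1N\sum_i\frac1{c^0_{y_i}(x_i)}\Bigr)^{1/2}\Bigl(\frac1N\sum_i\|c^0(x_i)-p(x_i)\|_1\Bigr)^{1/2}.$$
Scale all budgets to 1, and divide $\Omega$ into cubes $Q$ of side $1/\lceil1/\sigma\rceil$. On $Q$, the function $f_k$ is at least $e^{-d}$ times the number of examples of class $k$ in $Q$. Therefore
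$$\sum_i\frac1{c^0_{y_i}(x_i)}\le Ke^d\sum_Q\sup_Qf\le CN,\qquad\sum_i\frac1{f(x_i)}\le C\sigma^{-d}.$$

The first inequality bounds the first factor. By the second, removing example $i$ from $c^0(x_i)$ changes the average in the second factor by at most $C\sigma^{-d}/N$. The expectation of the resulting average is the expected $L^1$ error of the Gaussian Nadaraya–Watson estimate from $N-1$ examples. For bounded responses and any feature distribution, this tends to zero when $\sigma\to0$ and $N\sigma^d\to\infty$ (Devroye and Krzyżak, 1989). ∎

**Proof of Theorem 7.** We first construct budgets whose price is within $C\sigma^\alpha$ of $p$. Put $b=\min(1/2,\alpha/d)$, $\ell=\sigma^{1+b}$ and $q=\lceil\alpha/b\rceil$. Let $U(\xi)$ be the moment generating function of the uniform law on $[-1,1]^d$, and let $\mathbf m$ be its vector of moments up to degree $q$.

There is a $\rho>0$ with the following property: for every $\rho$-dense finite subset of $[-1,1]^d$, every vector within $\rho$ of $\mathbf m$ is the moment vector of a nonnegative measure on that subset. Otherwise, separation would give polynomials of degree at most $q$ and unit norm that are nonnegative on ever denser sets and have integral at most $o(1)$. A limit would be a nonzero nonnegative polynomial with nonpositive integral.

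Let $z_j$ be the centers of the cubes of side $1/\lceil1/\sigma\rceil$ that partition $\Omega$. We have $N\ell^d\ge N^{\alpha/(2\alpha+d)}$. By Assumptions 1 and 2 and a union bound, the following holds for large $N$ with probability at least $1-1/N$. For all $j$ and $k$, those points $s=(x_m-z_j)/\ell$ with $y_m=k$ that lie in $[-1,1]^d$ are $\rho$-dense there.

Let $T_{jk}$ be the Taylor polynomial of $p_k$ at $z_j$, and set
$$W_{jk}(\xi)=T_{jk}\bigl(z_j+\sigma^2\xi/(2\ell)\bigr)\,U(\xi).$$
Since $\sigma^2/\ell\le\sqrt\sigma$, the derivatives of $W_{jk}/p_k(z_j)$ at zero, up to order $q$, are within $C\sqrt\sigma$ of $\mathbf m$. Hence there is a nonnegative measure $\mu_{jk}$ on the above points whose moments match the derivatives of $W_{jk}$ up to that order. Its mass is $p_k(z_j)\le1$, so Taylor's formula gives
$$\Bigl|\int e^{\langle\xi,s\rangle}d\mu_{jk}(s)-W_{jk}(\xi)\Bigr|\le C\|\xi\|^{q+1}e^{C\|\xi\|}.$$

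Give the participant at $z_j+\ell s$ the budget $\mu_{jk}(\{s\})e^{\ell^2\|s\|^2/\sigma^2}$, and give all others zero. Put $r_j=\|x-z_j\|/\sigma$ and $\xi_j=2\ell(x-z_j)/\sigma^2$, so that $\|\xi_j\|=2\sigma^br_j$. Then
$$f_k(x)=\sum_je^{-r_j^2}\int e^{\langle\xi_j,s\rangle}d\mu_{jk}(s).$$
Let $F(x)=\sum_je^{-r_j^2}U(\xi_j)$. Since $U\ge1$, we have $F\ge e^{-d}$. Assumption 3 and $bq\ge\alpha$ give
$$|f_k(x)-p_k(x)F(x)|\le C\sigma^\alpha\sum_je^{-r_j^2+Cr_j}\le C\sigma^\alpha.$$
The price $c'$ of these budgets therefore satisfies $|\ln(c'_k/p_k)|\le C\sigma^\alpha$. After normalizing the budgets, this market belongs to $\mathcal F$.

Because $c'$ depends on the sample, we pass to the net with $\varepsilon=1/N$. Consider the net elements with $|\ln(\tilde c_k/p_k)|\le C\sigma^\alpha$ for all $k$. Each has $ED_N(\tilde c)\le C\sigma^{2\alpha}$, since relative entropy is at most the chi-squared divergence. By Hoeffding's inequality and a union bound, with probability at least $1-1/N$ they all satisfy
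$$D_N(\tilde c)\le C\sigma^{2\alpha}+C\sigma^\alpha\sqrt{\delta_N}\le C\delta_N.$$
Thus $D_N(c')\le C\delta_N$. By (10) and (11), every global maximizer has $\mathcal R(c)\le C\delta_N$, which is (3). ∎

**Proof of Theorem 8.** Let $\delta^2$ be the right side of (3). Consider markets with at most $J\le N$ participants and total budget one. Raise their budgets to at least $e^{-d/\sigma^2}/N^2$. Round the log-budgets to multiples of $1/N$, and the centers to a grid of mesh $\sigma^2/N$. The price changes by at most $C/N\le\delta$, and at most $N^{CJ}$ rounded prices are possible.

Add signed smooth bumps of height $C\delta$ to the constant $1/2$, on a grid of mesh proportional to $\delta^{1/\alpha}$. The Varshamov–Gilbert bound gives $\exp(\delta^{-d/\alpha}/C)$ probability functions that satisfy Assumptions 2 and 3 and are pairwise at least $5\delta$ apart in $L^2$.

Each rounded price is within $2\delta$ of at most one of them. If $J<\delta^{-d/\alpha}/(C\ln N)$, one of these functions is therefore more than $\delta$ from every price with at most $J$ support vectors. Substituting $\delta^2=C\sigma^{2\alpha}\ln^{d+1}N$ completes the proof. ∎
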